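\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,geometry,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\rset}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{{\rm i}}
\newcommand{\he}{\hat\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Global optimality for adaptive resampling]{Global optimality in polynomial time for adaptive resampling of random Fourier features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive resampling trains a shallow Fourier network without gradients, by alternating linear least squares with resampling and random walk steps for the frequencies. This work proves that the method overcomes the curse of dimensionality for functions of a fixed number of unknown directions. Started at zero, it reaches the global minimum of the non-convex training problem, and a sampling distribution with the optimal rate constant, with data and work polynomial in the dimension and the inverse accuracy. The random walk uses the averaged covariance of the frequencies and Cauchy increments. The data need not be Gaussian: the irrelevant variables are assumed to be self-decomposable and independent of the relevant ones. The covariance is essential. With isotropic increments the same method fails for a function of one direction, unless the work is exponential in the dimension.
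\end{abstract}
\maketitle
\tableofcontents

\section{Introduction to resampling in high dimension}

Shallow neural networks approximate many functions at a rate that does not depend on the dimension \cite{barron}. The difficulty is to compute such a network. For data $\{(x_j,y_j)\in\rset^d\times\rset: j=1,\ldots,J\}$ and networks $\beta(x)=\sum_{k=1}^K\hat\beta_ke^{\ii\omega_k\cdot x}$, with frequencies in the ball $\Omega:=\{\omega\in\rset^d:|\omega|\le R\}$, the training problem is
\begin{equation}\label{goal}
\min_{(\hat\beta,\omega)\in\mathbb C^K\times\Omega^K}\Big(J^{-1}\sum_{j=1}^J|y_j-\beta(x_j)|^2+\lambda\sum_{k=1}^K|\hat\beta_k|^2\Big).
\end{equation}
It is convex in the amplitudes $\hat\beta_k$ but not in the frequencies.

The random Fourier feature method \cite{RR} draws the frequencies independently from a distribution $p$ and optimizes only the amplitudes. For a complex measure $\mu$ with total variation $\|\mu\|_1$, write $f_\mu(x):=\int e^{\ii\omega\cdot x}{\rm d}\mu(\omega)$. If $f=f_\mu$, Monte Carlo approximation gives
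\begin{equation}\label{MC}
\E_\omega\Big[\min_{\hat\beta}\big(\E_x|f-\beta|^2+\lambda|\hat\beta|^2\big)\Big]\le\frac{(1+\lambda)C_p}{K},\qquad C_p:=\int\Big|\frac{{\rm d}\mu}{{\rm d}p}\Big|^2{\rm d}p .
\end{equation}
The smallest rate constant is $C_{p_*}=\|\mu\|_1^2$, attained by the unknown distribution $p_*=|\mu|/\|\mu\|_1$.

The adaptive methods in \cite{ajpma,Aku2} try to learn $p_*$ from the computed amplitudes. Huang, Kammonen, Pandey, Sandberg, von Schwerin, Szepessy and Tempone \cite{HKP} prove that one resampling step attains $C_{p_*}$ as $K\to\infty$, for periodic functions with algebraically decaying Fourier coefficients. In their theorem the dimension is fixed and the initial distribution already dominates a multiple of $p_*$. They also introduce a random walk with adaptive covariance and observe that it is much faster than an isotropic walk. They ask for a precise analysis of the iterations, and of functions that vary mainly in a few directions.

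The aim here is to show that the adaptive covariance changes the cost of solving \eqref{goal} from exponential to polynomial in $d$, for functions of a few unknown directions. The proof combines four observations:
\begin{enumerate}
\item resampling is a {\it descent method that amplifies rare frequencies}, so at most iterations no useful frequency is within reach of one step,
\item an {\it averaging semigroup} in the irrelevant variables maps Fourier features to Fourier features, and this forces the frequencies into the relevant subspace at such iterations,
\item when the covariance has nearly low rank, {\it heavy-tailed increments} reach every point of its range with polynomial probability,
\item a missing direction would be {\it visible in the residual}, so the range is the whole relevant subspace, and convexity gives global optimality.
\end{enumerate}

\subsection{Formulation of the method}
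Let $\varphi_\omega(x):=e^{\ii\omega\cdot x}$. We write $\langle\cdot,\cdot\rangle_J$ and $\|\cdot\|_J$ for the inner product and norm in $L^2$ of the empirical measure, conjugate linear in the second argument. Without the index they refer to the distribution of the data, which is also the meaning of $J=\infty$.

\begin{algorithm}[ht]
\caption{Resampling with adaptive Cauchy random walk}\label{alg}
\footnotesize
\begin{algorithmic}
\State {\bfseries Input:} data $\{(x_j,y_j)\}_{j=1}^J$ and parameters $K,N,R,\lambda,\delta,\he$
\State $\omega^1_k\gets0$ for $k=1,\ldots,K$
\For{$n=1$ {\bfseries to} $N$}
\State $\hat\beta^n\gets$ minimizer of $\|y-\sum_k\hat\beta_k\varphi_{\omega^n_k}\|_J^2+\lambda|\hat\beta|^2$ \{least squares\}
\State $Z_n\gets\sum_k|\hat\beta^n_k|$ and $p^n_k\gets|\hat\beta^n_k|/Z_n$ \{$p^n_k=1/K$ if $Z_n=0$\}
\State $C_n\gets\sum_kp^n_k\,\omega^n_k(\omega^n_k)^T$ and $\Sigma_n\gets\he\,{\rm I}+n^{-1}\sum_{t=1}^nC_t$ \{covariance\}
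\For{$k=1$ {\bfseries to} $K$, independently}
\State draw an index $I$ from $p^n$ \{resampling\}
\State $S\gets\delta\,\Sigma_n^{1/2}\zeta/|\chi|$, with independent standard normal $\zeta\in\rset^d$ and $\chi\in\rset$
\State $\omega_k^{n+1}\gets\omega^n_I+S$ if this point is in $\Omega$, otherwise $\omega_k^{n+1}\gets\omega_I^n$ \{random walk\}
\EndFor
\EndFor
\State {\bfseries Output:} the network $\beta^N=\sum_k\hat\beta_k^N\varphi_{\omega^N_k}$ and the distribution $p^N$ on its frequencies
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} is the adaptive random walk method \cite[Algorithm 3]{HKP} with one substantial change: division by $|\chi|$ turns the normal increments into Cauchy increments. The other changes are minor. Steps that leave $\Omega$ are rejected, weighted second moments replace the sample covariance, and the initial covariance is $\he\,{\rm I}$. There is no cutoff and no quartic penalty, and the least squares problems are solved exactly. All iterations use the same data.

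\subsection{Paper structure and previous results}
Section \ref{sec_iter} analyzes the iterations for an arbitrary data set. Theorem \ref{thm_any} shows that polynomially many iterations solve \eqref{goal}, if $K$ is exponential in $d$.

Section \ref{sec_main} contains the main result, Theorem \ref{thm_main}. Suppose that $f(x)=\E[y|x]$ depends on $m$ unknown directions and has leap $\ell$. Then the algorithm solves \eqref{goal} to accuracy $\varepsilon$, and learns a distribution with rate constant at most $C_{p_*}+\varepsilon$, using
\[
(d^\ell R/\varepsilon)^{\mathcal O(1)}\ \text{data points and iterations, and}\quad(d^\ell R/\varepsilon)^{\mathcal O(m)}\ \text{nodes}.
\]
The leap is the polynomial degree needed to detect a new direction. Section \ref{sec_iso} proves an exponential lower bound for isotropic random walks, with $m=\ell=1$. Section \ref{sec_leap} shows that the leap is finite under mild conditions.

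Reweighting by amplitudes is a classical way to solve $\ell^1$ problems \cite{GR}, and the convex problem over measures used below is that of \cite{bach}. The relation between equal amplitudes and optimal sampling is studied in \cite{ajpma,welper}. Global convergence over measures is known for particle methods that use gradients \cite{CB,chizat,DGM,MWE}. These results are qualitative, or they need a number of particles or iterations that is exponential in the dimension or in an effective dimension of the data.

Functions of a few directions are called multi-index models. For Gaussian data the leap was introduced in \cite{ABM,BBP}, in the study of layerwise gradient training and of gradient flows. Algorithms designed for this model find the subspace by conditioning on the directions already found \cite{DIKZ,DLB}, and observation (4) is a version of that idea. The spectral method in \cite{DLB} needs far fewer data than Theorem \ref{thm_main}. For related algorithms beyond Gaussian data see \cite{LM,DKM}, and for one step of kernel adaptation based on gradients see \cite{ZDDF}. Here the conclusion is global optimality in \eqref{goal}, for any leap, by a general purpose method that has no subspace estimation stage and no knowledge of the data distribution. We know of no earlier polynomial bound of this kind for a resampling or evolutionary training method.

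Observation (2) is close in spirit to the work of Li and Ruan \cite{LR}, where Gaussian noise variables are removed along a gradient flow for the metric of a kernel; see also \cite{MPG}. Covariance adaptation and Cauchy mutations are standard in evolutionary optimization \cite{HO,YLL}. Exponential lower bounds for non-adaptive random features are due to \cite{YS}, whereas the bound in Section \ref{sec_iso} concerns an adaptive method.

The exponents obtained here are large. They are chosen to make the proofs easy to check and are not a guide to practical parameter values. It remains open to find the true exponents, and to decide whether normal increments with adaptive covariance are sufficient.

\section{The resampling iterations for arbitrary data}\label{sec_iter}
This section treats fixed data, so all probabilities refer to the algorithm.

\subsection{Parameters and the normal equations}
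Put $\alpha:=\lambda/K$. All parameters are expressed through one large integer $M$. Inequalities between powers of $M$ are claimed for $M\ge M_0$, where $M_0$ is an absolute constant.

\begin{assumption}[Parameters]\label{par}
We have $M\ge M_0$, $1\le m\le d\le M$, $3\le R\le M$ and $M^{-1}\le\alpha\le1$. With $\gamma:=M^{-120}$,
\[
\he=M^{-22},\qquad\delta=\gamma^8,\qquad N=\gamma^{-7},\qquad K\ge\gamma^{-16-m}.
\]
\end{assumption}

The proofs also use $\theta:=\gamma^{10+m}$ and $T:=M^2/\gamma$, and they let the algorithm continue beyond iteration $N$. Note that $\Sigma_n\succeq\he\,{\rm I}$ and $\tr\Sigma_n\le2M^2$. In this section the only condition on the data is
\begin{equation}\label{data}
\|y\|_J\le1,\qquad\|\,|x|\,\|_J\le M^2 .
\end{equation}
It implies $\|\varphi_\omega-\varphi_{\omega'}\|_J\le\min(2,M^2|\omega-\omega'|)$.

Define the residual $r_n:=y-\beta^n$, its transform $g_n(\omega):=\langle r_n,\varphi_\omega\rangle_J$, and
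\[
F_n:=\|r_n\|_J^2+\lambda|\hat\beta^n|^2,\qquad H_n:=\|r_n\|_J^2+\alpha Z_n^2,\qquad F_*:=\inf_\mu\big(\|y-f_\mu\|_J^2+\alpha\|\mu\|_1^2\big),
\]
where $\mu$ ranges over the complex measures on $\Omega$. By Cauchy's inequality $F_*$ is a lower bound for the minimum in \eqref{goal}, and $H_n\le F_n\le\|y\|_J^2\le 1$. In particular
\[
\|r_n\|_J\le1,\qquad Z_n\le\alpha^{-1/2}\le M^{1/2},\qquad\alpha Z_n\le\alpha^{1/2}\le1 .
\]
The normal equations read
\begin{equation}\label{normal}
g_n(\omega_k^n)=\lambda\hat\beta_k^n,\qquad\text{so that}\qquad Kp_k^n=\frac{|g_n(\omega^n_k)|}{\alpha Z_n}\quad\text{if }Z_n>0 .
\end{equation}
Thus a frequency gains copies, on average, exactly when $|g_n|$ exceeds $\alpha Z_n$ there. From \eqref{normal} we get $\langle r_n,\beta^n\rangle_J=\lambda|\hat\beta^n|^2$, and then $\|y\|_J^2-F_n=\langle y,\beta^n\rangle_J=\|\beta^n\|_J^2+\lambda|\hat\beta^n|^2$. Hence
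\begin{equation}\label{ZF}
\alpha Z_n^2\le\|y\|_J^2-F_n\le Z_n .
\end{equation}
Expanding the square and using \eqref{normal} also gives
\begin{equation}\label{var}
K^{-1}\sum_{k=1}^K\big(|g_n(\omega_k^n)|-\alpha Z_n\big)^2=\alpha(F_n-H_n).
\end{equation}

Given the first $n$ iterations, the frequencies $\omega_k^{n+1}$ are independent with a common distribution, which we denote by $q_n$.

\begin{definition}\label{def_stable}
Iteration $n$ is \emph{stable} if $F_n-H_n\le\gamma^4$ and
\[
q_n\big(\{\omega\in\Omega:|g_n(\omega)|>\alpha Z_n+\gamma\}\big)<\theta .
\]
\end{definition}

\subsection{The training error}
\begin{theorem}[Arbitrary data]\label{thm_any}
Suppose \eqref{data} and Assumption \ref{par} hold, with $m=d$. Then, from any initial frequencies in $\Omega$, Algorithm \ref{alg} satisfies $F_N\le F_*+M^{-2}$ with probability at least $1-M^{-13}$.
\end{theorem}

The proof uses five lemmas. They hold under \eqref{data} and Assumption \ref{par} for every $m$, and will be used again in Section \ref{sec_main}.

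\begin{lemma}[Descent]\label{descent}
Let $D_n:=F_n-H_n+\frac12\|r_{n+1}-r_n\|_J^2$. With probability at least $1-M^{-14}$,
\begin{equation}\label{mono}
\sum_{n\le2N}D_n\le2\qquad\text{and}\qquad F_{n'}\le F_n+M^{-100}\quad\text{for all }n\le n'\le2N .
\end{equation}
The only property of $\Sigma_n$ needed is $\tr\Sigma_n\le2M^2$.
\end{lemma}
\begin{proof}
The density of $|\chi|$ is at most one and $\E|\Sigma_n^{1/2}\zeta|\le2M$. Therefore
\begin{equation}\label{tail}
\PP(|S|>t)\le2M\delta/t .
\end{equation}
Integration gives $\E\min(2,M^2|S|)\le2M^3\delta(1+\log\delta^{-1})\le M^4\delta$.

Condition on the first $n$ iterations. If the new node $k$ comes from the index $I$, give it the trial amplitude $K^{-1}Z_n\hat\beta^n_I/|\hat\beta_I^n|$, or zero if $Z_n=0$. The penalty of the trial network is $\alpha Z_n^2$. Let $\tilde r$ be its residual and $e_n:=\|\tilde r-r_n\|_J$. The trial network is a sum of $K$ independent terms of norm $Z_n/K$, and its mean is within $Z_nM^4\delta$ of $\beta^n$. Consequently
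\[
\E[e_n^2]\le M(K^{-1}+M^8\delta^2)\le M^{10}\gamma^{16}.
\]
The objective is quadratic in the amplitudes and is minimized by $\hat\beta^{n+1}$, so
\[
F_{n+1}+\|r_{n+1}-\tilde r\|_J^2\le\|\tilde r\|_J^2+\alpha Z_n^2\le H_n+2e_n+e_n^2 .
\]
Since $\frac12\|r_{n+1}-r_n\|_J^2\le\|r_{n+1}-\tilde r\|_J^2+e_n^2$, this yields
\[
F_{n+1}+D_n\le F_n+2e_n+2e_n^2 .
\]
The sum of $2e_n+2e_n^2$ over $n\le2N$ has expectation at most $8M^5\gamma$. By Markov's inequality it is at most $M^{-100}$ with the stated probability. Summation over $n$ proves \eqref{mono}.
\end{proof}

\begin{lemma}[Amplification]\label{growth}
Fix $n$ and a set $B\subset\Omega$ determined by the first $n$ iterations. Let $B^+$ be the set of points in $\Omega$ within distance $\gamma^2$ of $B$. The event
\[
q_n(B)\ge\theta\quad\text{and}\quad|g_t|\ge\alpha Z_t+\gamma/2\ \text{ on }B^+\text{ for all }n<t\le n+T
\]
has probability at most $\gamma^8$.
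\end{lemma}
\begin{proof}
For $t>n$ let $B_t$ be the set of points in $\Omega$ within distance $(t-n-1)\gamma^4$ of $B$. Let $X_t$ be the number of nodes in $B_t$ at iteration $t$. We have $B_t\subset B^+$ for $t\le n+T$, and $K\theta\ge\gamma^{-6}$. If $q_n(B)\ge\theta$, Chernoff's inequality gives $X_{n+1}\ge K\theta/2$, except with probability $\exp(-\gamma^{-3})$.

Suppose that $X_t\ge K\theta/2$ and that the lower bound for $|g_t|$ holds. By \eqref{normal} and $\alpha Z_t\le1$, every node in $B_t$ has $Kp^t_k\ge1+\gamma/2$. By \eqref{tail} an increment is longer than $\gamma^4$ with probability at most $2M\gamma^4$. Given the past, $X_{t+1}$ is thus binomial with mean at least $(1+\gamma/4)X_t$. Chernoff's inequality gives $X_{t+1}\ge(1+\gamma/8)X_t$, except with probability $\exp(-\gamma^2X_t/200)\le\exp(-\gamma^{-3})$.

On the event in the lemma one of these $T+1$ exceptions must occur, because otherwise
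\[
X_{n+T+1}\ge\tfrac12K\theta(1+\gamma/8)^T\ge\tfrac12K\theta e^{M^2/16}>K .
\]
The last step uses $m\le M$. Finally, $(T+1)\exp(-\gamma^{-3})\le\gamma^8$.
\end{proof}

\begin{lemma}[Most iterations are stable]\label{stable}
With probability at least $1-M^{-13}$, \eqref{mono} holds and at most $M^{-100}N$ of the iterations $1,\ldots,N$ are not stable.
\end{lemma}
\begin{proof}
Apply Lemma \ref{growth} for each $n\le N$, with $B=\{\omega\in\Omega:|g_n(\omega)|>\alpha Z_n+\gamma\}$. With probability at least $1-M^{-14}-\gamma$, none of these events occurs and \eqref{mono} holds. Then
\begin{equation}\label{quiet}
\sum_{t=n}^{n+T}D_t\le\gamma^5M^{-6}
\end{equation}
fails for at most $2(T+1)M^6\gamma^{-5}\le M^{-100}N$ values of $n$.

We show that \eqref{quiet} implies stability. Clearly $F_n-H_n\le\gamma^4$. For $n<t\le n+T$, Cauchy's inequality gives $\|r_t-r_n\|_J\le2\gamma^2M^{-2}$. Since $\lambda|\hat\beta^t|^2=\langle r_t,y\rangle_J-\|r_t\|_J^2$,
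\[
\alpha Z_t^2\le\lambda|\hat\beta^t|^2\le\lambda|\hat\beta^n|^2+3\|r_t-r_n\|_J\le\alpha Z_n^2+7\gamma^2M^{-2}.
\]
Hence $\alpha Z_t\le\alpha Z_n+3\gamma/M$, and on $B^+$
\[
|g_t|\ge\alpha Z_n+\gamma-M^2\gamma^2-\|r_t-r_n\|_J\ge\alpha Z_t+\gamma/2 .
\]
As the event of Lemma \ref{growth} does not occur, $q_n(B)<\theta$.
\end{proof}

Write $|v|_n:=(v^T\Sigma_n^{-1}v)^{1/2}$, and note that $|v|_n\le M^{11}|v|$.

\begin{lemma}[Range of one step]\label{hit}
Let $v\in\rset^d$, $s\ge\max(\delta,|v|_n)$ and $0<\eta\le sM$. Let $P$ be an orthogonal projection and $e_1,\ldots,e_r$ unit vectors. Then the increment $S$ at iteration $n$ satisfies
\[
\PP\Big(\max_{i\le r}|e_i\cdot(S-v)|\le\eta,\ \ |P(S-v)|\le3s\sqrt{\tr(P\Sigma_n)}\Big)\ge\frac{\delta}{13s}\Big(\frac{\eta}{5sM}\Big)^r .
\]
\end{lemma}
\begin{proof}
The factor $s':=\delta/|\chi|$ lies in $[s,2s]$ with probability at least $0.24\,\delta/s$. Given such an $s'$, the increment is centered normal with covariance $s'^2\Sigma_n$. The event has the form $S\in v+B$ with $B=-B$. Averaging the density at $v+b$ and $v-b$ shows that $\PP(S\in v+B)\ge e^{-1/2}\PP(S\in B)$.

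The Khatri--\v Sid\'ak inequality \cite{khatri,sidak} states that a centered normal measure gives the intersection of a symmetric convex set and a symmetric slab at least the product of their measures. The constraint with $P$ in the definition of $B$ has probability at least $5/9$, by Markov's inequality. Each slab has probability at least $\eta/(5sM)$, because $e_i\cdot S$ has standard deviation at most $3sM$. Multiply these bounds and use $0.24\cdot e^{-1/2}\cdot5/9>1/13$.
\end{proof}

\begin{lemma}[Optimality]\label{cert}
Suppose \eqref{mono} holds, and $\sup_\Omega|g_n|\le\alpha Z_n+M^{-3}$ at some stable iteration $n\le N$. Then $F_N\le F_*+M^{-2}/2$.
\end{lemma}
\begin{proof}
For a measure $\mu$ on $\Omega$ with $b:=\|\mu\|_1$, convexity gives
\[
\begin{split}
\|y-f_\mu\|_J^2+\alpha b^2&\ge\|r_n\|_J^2+2\re\langle r_n,\beta^n-f_\mu\rangle_J+\alpha b^2\\
&\ge\|r_n\|_J^2+2\alpha Z_n^2-2(\alpha Z_n+M^{-3})b+\alpha b^2\\
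&=H_n+\alpha(b-Z_n)^2-2M^{-3}b\ \ge\ H_n-2M^{-3}Z_n-M^{-6}/\alpha .
\end{split}
\]
Thus $H_n\le F_*+3M^{-5/2}$, while $F_N\le H_n+\gamma^4+M^{-100}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_any}]
On the event of Lemma \ref{stable}, take a stable $n$. Given $\omega\in\Omega$, choose $\omega'$ with $|\omega'-\omega|\le M^{-6}$ and $|\omega'|\le R-M^{-6}$. For each node apply Lemma \ref{hit} with $v=\omega'-\omega_k^n$, $s=2M^{12}$, $\eta=M^{-7}$, $P=0$ and the $d$ coordinate vectors. It shows that the ball of radius $M^{-6}$ about $\omega'$ has $q_n$-measure at least $\gamma^{9+d}>\theta$. By stability this ball contains a point where $|g_n|\le\alpha Z_n+\gamma$. Since $g_n$ has Lipschitz constant $M^2$, we get $|g_n(\omega)|\le\alpha Z_n+M^{-3}$, and Lemma \ref{cert} applies.
\end{proof}

\section{Functions of a few directions and finite amount of data}\label{sec_main}
This section replaces the dimension $d$, in the exponent of $K$, by the number of directions on which $f$ depends. The data are independent copies of a random pair $(x,y)$, and $f(x):=\E[y|x]$.

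\subsection{Assumptions on the data}
Let $A\ge1$ be a constant.

\begin{assumption}[Irrelevant variables]\label{model}
We have $\E[y^4]\le1/4$, and $\E[(e\cdot x)^4]\le A^4$ for all unit vectors $e$. In some unknown orthonormal coordinates, $x=(z,x^\perp)\in\rset^m\times\rset^{d-m}$, where $z$ and $x^\perp$ are independent and $f(x)=h(z)$.

The characteristic function $\psi$ of $x^\perp$ is positive. The variable $x^\perp$ is self-decomposable, that is, $\psi(w)/\psi(e^{-t}w)$ is a characteristic function for every $t>0$. The function $a(w):=-w\cdot\nabla\log\psi(w)$ satisfies
\begin{equation}\label{a}
A^{-1}\min(|w|^2,1)\le a(w)\le A|w|^2 .
\end{equation}
\end{assumption}

Examples are the standard normal distribution, where $a(w)=|w|^2$, independent Laplace coordinates, where $\psi=\prod_i(1+w_i^2)^{-1}$, and the multivariate Laplace distribution, where $\psi=(1+|w|^2)^{-1}$. Their images under matrices with bounded norm and bounded inverse are also allowed. In all these cases the conditions on $x^\perp$ hold with $A$ independent of $d$. The noise $y-f(x)$ may depend on all of $x$.

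We split the frequencies in the same way, $\omega=(u,w)$. Let $P^\perp$ be the projection on the $w$ coordinates, and $P_V$ the orthogonal projection on a subspace $V\subset\rset^m$.

\begin{assumption}[Leap $\ell$]\label{leap}
For every subspace $V\subsetneq\rset^m$, every complex function $b$ of $P_Vz$ with $\|h-b\|\le2$, and every $0<\sigma\le1$, there is $u\in\rset^m$ within distance $\sigma$ of the unit ball of $V$ such that
\[
\big|\E[(h-b)e^{-\ii u\cdot z}]\big|\ge\sigma^\ell/A .
\]
\end{assumption}

By Theorem \ref{thm_leap}, this is a quantitative form of the usual leap condition. If $z$ has, for instance, a log-concave density, then every $h$ that depends on all $m$ directions satisfies it, with $\ell$ and $A$ independent of $d$.

\subsection{The generalization error and the rate constant}
\begin{theorem}[Global optimality in polynomial time]\label{thm_main}
Suppose Assumptions \ref{par}, \ref{model} and \ref{leap} hold, with $A\le M$, $\gamma^{-3}\le J\le\infty$ and
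\begin{equation}\label{alpha}
\alpha\le(20A)^{-2\ell-2}d^{-\ell}.
\end{equation}
Then, with probability at least $1-M^{-1}$ with respect to the data and the algorithm, the output of Algorithm \ref{alg} has the following properties.
\begin{itemize}
\item[(a)] $F_N\le F_*+M^{-2}$. In particular $\beta^N$ attains the global minimum in \eqref{goal} up to $M^{-2}$.
\item[(b)] For every complex measure $\mu$ on $\Omega$,
\[
\|f-\beta^N\|^2+\alpha Z_N^2\le\|f-f_\mu\|^2+\alpha\|\mu\|_1^2+M^{-2}.
\]
\item[(c)] Let $1\le K'\le1/\alpha$ and $\lambda'\ge0$, and draw $\nu_1,\ldots,\nu_{K'}$ independently from $p^N$. For every complex measure $\mu$ on $\Omega$,
\[
\E_\nu\min_{\hat v\in\mathbb C^{K'}}\Big(\big\|f-\sum_k\hat v_k\varphi_{\nu_k}\big\|^2+\lambda'|\hat v|^2\Big)\le\frac{1+\lambda'}{K'}\Big(\|\mu\|_1^2+\frac{\|f-f_\mu\|^2}{\alpha}+\frac1M\Big).
\]
\end{itemize}
\end{theorem}

With the smallest admissible $J$ and $K$, the algorithm uses $M^{\mathcal O(m)}$ arithmetic operations. Upper bounds for $m$, $\ell$ and $A$ suffice to choose the parameters.

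If the spectrum of $f$ lies in $\Omega$, then (c) is the estimate \eqref{MC} with the rate constant $C_{p_*}+M^{-1}$. The many nodes are therefore needed only during training. One last resampling gives mean square error $\mathcal O(\varepsilon)$ with $\lceil C_{p_*}/\varepsilon\rceil$ nodes, in any dimension, when $\alpha$ is small enough.

\begin{remark}{\rm
Bounded spectrum is not needed. Suppose $f=f_\mu$ with $B_1:=\int_{\rset^d}|\omega|\,{\rm d}|\mu|<\infty$. Restricting $\mu$ to $\Omega$ changes $f$ by at most $B_1/R$. Hence $R\ge B_1(\alpha\varepsilon)^{-1/2}$ and $M\ge1/\varepsilon$ give the rate constant $C_{p_*}+2\varepsilon$ in (c), still with polynomial work. For $m<d$ the distribution $p_*$ is concentrated on a subspace, so every sampling density on $\rset^d$ has $C_p=\infty$.}
\end{remark}

The proof is prepared by four lemmas, all under the hypotheses of the theorem. Let $c_n(\omega):=\langle f-\beta^n,\varphi_\omega\rangle$, which is the counterpart of $g_n$ for the distribution of the data.

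\begin{lemma}[Data error]\label{sample}
With probability at least $1-M^{-2}$ the data satisfy \eqref{data} and, for all $\omega\in\Omega$ and all measures $\mu$ on $\Omega$ with $\|\mu\|_1\le\alpha^{-1/2}$,
\begin{align}
|\langle y-f_\mu,\varphi_\omega\rangle_J-\langle f-f_\mu,\varphi_\omega\rangle|&\le\gamma,\label{s1}\\
\big|\|y-f_\mu\|_J^2-\|y\|_J^2-\|f-f_\mu\|^2+\|f\|^2\big|&\le3\gamma .\label{s2}
\end{align}
On this event, for all $n$, we have $|g_n-c_n|\le\gamma$ on $\Omega$ and $\|f-\beta^n\|\le1$. The first and second derivatives of $c_n$ in any unit direction are bounded by $M$ and $M^2$, respectively.
\end{lemma}
\begin{proof}
By Chebyshev's inequality \eqref{data} fails with probability at most $2/J$. Let $e_J$ be the supremum, over $|\omega|\le2R$, of the errors in the empirical means of $\varphi_\omega(x)$ and $y\varphi_\omega(x)$. Apply symmetrization and the contraction inequality for Rademacher averages \cite[Theorem 4.12]{LT} to the real and imaginary parts. These are $1$-Lipschitz functions of $\omega\cdot x_j$ and of $|y_j|\,\omega\cdot x_j$, respectively. With an absolute constant $C$ we obtain
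\[
\E[e_J]\le CJ^{-1/2}\Big(1+R\big(\E[(1+y^2)|x|^2]\big)^{1/2}\Big)\le M^3\gamma^{3/2}.
\]
So $e_J\le\gamma/M$, except with probability $M^{-56}$. The left sides of \eqref{s1} and \eqref{s2} are at most $e_J(1+\|\mu\|_1)$ and $e_J(2\|\mu\|_1+\|\mu\|_1^2)$, which proves both bounds.

The bounds apply to $\beta^n$. Since $\|r_n\|_J\le\|y\|_J$, \eqref{s2} gives $\|f-\beta^n\|^2\le\|f\|^2+3\gamma\le1$. The derivative bounds follow from Cauchy's inequality and the fourth moment of $x$.
\end{proof}

From now on the data are fixed and satisfy the conclusions of Lemma \ref{sample}. For $u\in\rset^m$ and $s>0$ define
\[
B(u,s):=\big\{(u',w'):|u'-u|\le M^{-6},\ |w'|\le5s(d\he)^{1/2}\big\}.
\]

\begin{lemma}[Search in the range of the covariance]\label{reach}
Suppose
\begin{equation}\label{cov}
\tr(P^\perp\Sigma_n)\le2d\he\qquad\text{and}\qquad\tr(\Sigma_n^{-1}C_n)\le M^2 .
\end{equation}
If $4M\le s\le M^{11}$, $|(u,0)|_n\le s/2$ and $B(u,s)\subset\Omega$, then $q_n(B(u,s))\ge\theta$.
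\end{lemma}
\begin{proof}
The second condition in \eqref{cov} says that $\sum_kp^n_k|\omega^n_k|_n^2\le M^2$. So the nodes with $|\omega^n_k|_n\le2M$ have total weight at least $3/4$. For such a node $v:=(u,0)-\omega^n_k$ satisfies $|v|_n\le s$. Lemma \ref{hit}, with $P=P^\perp$, $\eta=M^{-7}$ and the $m$ coordinate vectors of $u$, gives
\[
q_n(B(u,s))\ge\frac34\,\frac{\delta}{13M^{11}}\,(5M^{19})^{-m}\ge\theta .\qedhere
\]
\end{proof}

We will use the lemma with
\[
s_1:=\frac{1}{5A(d\he)^{1/2}}\in[M^9,M^{11}],\qquad\sigma:=\frac{s_1\he^{1/2}}4=\frac1{20Ad^{1/2}} .
\]
On $B(u,s_1)$ we have $|w'|\le1/A$, and hence $\psi(w')\ge1-A^2|w'|^2/2\ge1/2$. Since $R\ge3$, this set lies in $\Omega$ when $|u|\le1+\sigma$. Condition \eqref{alpha} means that
\begin{equation}\label{signal}
\sigma^\ell/A\ge20\,\alpha^{1/2}.
\end{equation}

\begin{lemma}[The amplitudes do not vanish]\label{start}
Except on an event of probability $\gamma^8$, \eqref{mono} implies that $\alpha Z_n\ge M^{-3}/2$ for all $T<n\le N$.
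\end{lemma}
\begin{proof}
Assumption \ref{leap}, with $V=\{0\}$ and $b=0$, gives a point $|u|\le\sigma$ with $|\E[he^{-\ii u\cdot z}]|\ge20\alpha^{1/2}$. The initial frequencies are zero, so $\Sigma_1=\he\,{\rm I}$ and \eqref{cov} holds for $n=1$. By Lemma \ref{reach}, the set $B:=B(u,s_1)$ has $q_1(B)\ge\theta$.

By independence, $\langle f,\varphi_{(u',w')}\rangle=\psi(w')\E[he^{-\ii u'\cdot z}]$. This function has Lipschitz constant $M$, and $\alpha^{1/2}\ge M^{-1/2}$. So \eqref{s1} gives $|\langle y,\varphi_\omega\rangle_J|\ge8\alpha^{1/2}$ on $B^+$. Whenever $Z_t\le\alpha^{1/2}$, it follows that $|g_t|\ge7\alpha^{1/2}\ge\alpha Z_t+\gamma/2$ on $B^+$.

By Lemma \ref{growth} there is thus some $t\le T+1$ with $Z_t>\alpha^{1/2}$, except with probability $\gamma^8$. For $n>T$, \eqref{ZF} and \eqref{mono} then give
\[
Z_n\ge\|y\|_J^2-F_t-M^{-100}\ge\alpha^2-M^{-100}\ge\alpha^2/2 .\qedhere
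\]
\end{proof}

The next lemma is the central step. It needs no information on how well $\beta^n$ approximates $f$.

\begin{lemma}[Stable frequencies lie in the relevant subspace]\label{align}
If $n$ is stable and $\alpha Z_n\ge M^{-3}/2$, then $\tr(P^\perp C_n)\le\he/2$.
\end{lemma}
\begin{proof}
We drop the index $n$, write $\omega_k=(u_k,w_k)$, and ignore nodes with $\hat\beta_k=0$. Define
\[
\phi_k(\omega):=\re\big(c(\omega)\,\overline{\hat\beta_k}/|\hat\beta_k|\big),\qquad G_k:=-w_k\cdot\nabla_w\phi_k(\omega_k).
\]
By \eqref{normal} and Lemma \ref{sample},
\begin{equation}\label{phi}
\phi_k(\omega_k)\ge|g(\omega_k)|-\gamma,\qquad|g|\ge\phi_k-\gamma\ \text{ on }\Omega,\qquad|G_k|\le M^2 .
\end{equation}
Step 1 bounds the mean of $G_k$ from below by the semigroup, Step 2 bounds it from above by stability, and Step 3 compares the bounds.

{\it Step 1.} Let $\xi_t$ have the characteristic function $\psi(w)/\psi(e^{-t}w)$, and set
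\[
(Q_tb)(z,x^\perp):=\E_{\xi_t}[b(z,e^{-t}x^\perp+\xi_t)] .
\]
For $\xi_t$ independent of $x$, the pair $(z,e^{-t}x^\perp+\xi_t)$ has the distribution of $x$. By Jensen's inequality $Q_t$ is therefore a contraction for $\|\cdot\|$. As $Q_tf=f$, we obtain $\|f-Q_t\beta\|\le\|f-\beta\|$, and so $\re\langle f-\beta,Q_t\beta-\beta\rangle\ge0$. Moreover
\[
Q_t\varphi_{(u,w)}=\frac{\psi(w)}{\psi(e^{-t}w)}\,\varphi_{(u,e^{-t}w)} .
\]
Hence the function
\[
t\mapsto\re\langle f-\beta,Q_t\beta\rangle=\sum_k|\hat\beta_k|\frac{\psi(w_k)}{\psi(e^{-t}w_k)}\,\phi_k(u_k,e^{-t}w_k),\qquad t\ge0,
\]
is smallest at $t=0$. Its derivative there is $Z\sum_kp_k\big(G_k-a(w_k)\phi_k(\omega_k)\big)$, which must be nonnegative. With \eqref{a} and \eqref{phi} this gives
\begin{equation}\label{lower}
\sum_kp_k\,a(w_k)\,|g(\omega_k)|\le\sum_kp_kG_k+M^3\gamma .
\end{equation}

{\it Step 2.} Let $\mathcal K_1$ be the set of nodes with $|g(\omega_k)|<\alpha Z-\gamma$. By \eqref{var} there are at most $\gamma^2K$ of them, and by \eqref{normal} each has $p_k\le1/K$. Thus $\mathcal K_1$ has weight at most $\gamma^2$.

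Let $\mathcal K_2$ be the set of the other nodes with $G_k>M^{-30}$, and fix $k\in\mathcal K_2$. Since $|\nabla\phi_k|\le M$, we have $|w_k|\ge M^{-31}$. Apply Lemma \ref{hit} with
\[
v=-M^{-89}(0,w_k),\qquad s=M^{-77},\qquad\eta=M^{-153},\qquad P={\rm I},
\]
and with the two unit vectors along $\omega_k$ and $\nabla\phi_k(\omega_k)$. With probability at least $\delta M^{-77}/325\ge\gamma^9$, the increment satisfies
\[
|S|\le5M^{-76},\qquad\omega_k\cdot S\le-M^{-151}+M^{-152},\qquad\nabla\phi_k(\omega_k)\cdot S\ge M^{-119}-M^{-152}.
\]
The first two bounds give $|\omega_k+S|<|\omega_k|$, so the step is accepted. The first and third, with Taylor's formula, give $\phi_k(\omega_k+S)\ge\phi_k(\omega_k)+M\gamma/2$. By \eqref{phi},
\[
|g(\omega_k+S)|\ge\alpha Z-3\gamma+M\gamma/2>\alpha Z+\gamma .
\]
Stability therefore bounds the weight of $\mathcal K_2$ by $\theta\gamma^{-9}\le\gamma^2$, and
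\begin{equation}\label{upper}
\sum_kp_kG_k\le M^{-30}+2M^2\gamma^2 .
\end{equation}

{\it Step 3.} Outside $\mathcal K_1$ we have $|g(\omega_k)|\ge M^{-4}$, and \eqref{a} gives $a(w_k)\ge M^{-3}|w_k|^2$. From \eqref{lower} and \eqref{upper},
\[
\tr(P^\perp C)=\sum_kp_k|w_k|^2\le2M^{-23}+M^2\gamma^2\le\he/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
With probability at least $1-M^{-1}$ the conclusions of Lemmas \ref{sample}, \ref{stable} and \ref{start} all hold. On this event the argument is deterministic and has four steps:
\begin{itemize}
\item[Step 1] finds a stable iteration that satisfies \eqref{cov},
\item[Step 2] shows that its covariance covers all relevant directions,
\item[Step 3] bounds $g_n$ on all of $\Omega$, and
\item[Step 4] derives (a), (b) and (c).
\end{itemize}

{\it Step 1.} By Lemmas \ref{start} and \ref{align}, $\tr(P^\perp C_t)\le\he/2$ at all stable $t\in(T,N]$. At the at most $T+M^{-100}N$ other iterations, $\tr(P^\perp C_t)\le M^2$. Hence the first condition in \eqref{cov} holds for all $N/2\le n\le N$.

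For the second condition we use the standard determinant argument, see for instance \cite{APS}. Since $n\Sigma_n-(n-1)\Sigma_{n-1}\succeq C_n$, concavity of $\log\det$ gives
\[
n^{-1}\tr(\Sigma_n^{-1}C_n)\le\log\det(n\Sigma_n)-\log\det\big((n-1)\Sigma_{n-1}\big).
\]
The sum over $\lceil N/2\rceil<n\le N$ is at most $d\log(4M^2/\he)\le M^2/4$. So the second condition fails for at most $N/4$ of these $n$. We can thus fix a stable $n\in(N/2,N]$ that satisfies \eqref{cov}. We drop the index $n$, except in $|\cdot|_n$.

By Lemma \ref{reach} and stability, every set $B(u,s)$ admitted in that lemma contains a point where
\begin{equation}\label{point}
|c|\le\alpha Z+2\gamma .
\end{equation}
Put $\beta_0:=\sum_k\hat\beta_ke^{\ii u_k\cdot z}$. By Lemma \ref{align}, $\|\beta-\beta_0\|\le AZ\sum_kp_k|w_k|\le M^{-19/2}$. The function $f-\beta_0$ depends only on $z$, so independence gives
\begin{equation}\label{factor}
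|c(u,w)-\psi(w)c(u,0)|\le2\|\beta-\beta_0\|\le M^{-9}\qquad\text{for all }(u,w).
\end{equation}

{\it Step 2.} Consider the quadratic form $u\mapsto|(u,0)|_n^2$ on $\rset^m$. Let $V$ be the span of its eigenvectors with eigenvalue at most $M^8$. We claim that $V=\rset^m$.

By \eqref{cov} and Lemma \ref{align},
\[
\sum_kp_k|(u_k,0)|_n^2\le2\sum_kp_k\big(|\omega_k|_n^2+|w_k|^2/\he\big)\le4M^2 ,
\]
and therefore $\sum_kp_k|u_k-P_Vu_k|\le2M^{-3}$. The function $b:=\sum_k\hat\beta_ke^{\ii(P_Vu_k)\cdot z}$ depends only on $P_Vz$, and
\[
\|\beta-b\|\le M^{-19/2}+2AZM^{-3}\le M^{-1}.
\]
In particular $\|h-b\|\le2$. Suppose $V\ne\rset^m$. Then Assumption \ref{leap} and \eqref{signal} provide a point $u$, within distance $\sigma$ of the unit ball of $V$, with
\begin{equation}\label{large}
|c(u,0)|\ge20\alpha^{1/2}-M^{-1}\ge19\alpha^{1/2}.
\end{equation}
This point satisfies $|(u,0)|_n\le M^4+\sigma\he^{-1/2}\le s_1/2$. So \eqref{point} holds at some $(u',w')\in B(u,s_1)$. Using \eqref{factor}, $\psi(w')\ge1/2$ and the Lipschitz bound for $c$, we get
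\[
|c(u,0)|\le2(\alpha Z+2\gamma+M^{-9})+M^{-5}\le3\alpha^{1/2}.
\]
This contradicts \eqref{large} and proves the claim.

{\it Step 3.} Let $s_2:=2M^5$ and $|u|\le R-M^{-5}$. By Step 2, $|(u,0)|_n\le M^4|u|\le s_2/2$. All points of $B(u,s_2)$ are within $M^{-6}+10M^{-11/2}\le M^{-5}$ of $(u,0)$, so they lie in $\Omega$. Thus \eqref{point} and the Lipschitz bound give
\[
|c(u,0)|\le\alpha Z+2\gamma+2M^{-4}\qquad\text{for all }|u|\le R .
\]
With \eqref{factor} and $|g-c|\le\gamma$, we conclude that $\sup_\Omega|g|\le\alpha Z+M^{-3}$.

{\it Step 4.} Lemma \ref{cert} gives $H_N\le F_N\le F_*+M^{-2}/2$, which proves (a).

In (b) we may assume $\|\mu\|_1\le\alpha^{-1/2}$, since otherwise $\mu=0$ gives a smaller right side. Then (b) follows from the bound for $H_N$ by applying \eqref{s2} to $\beta^N$ and to $f_\mu$.

For (c), give each sampled node the amplitude with modulus $Z_N/K'$ and the phase it has in $\hat\beta^N$. The resulting network has mean $\beta^N$ and variance at most $Z_N^2/K'$. As $\alpha K'\le1$, the left side of (c) is at most
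\[
\|f-\beta^N\|^2+\frac{1+\lambda'}{K'}Z_N^2\le\frac{1+\lambda'}{\alpha K'}\big(\|f-\beta^N\|^2+\alpha Z_N^2\big).
\]
Now use (b) and $M^{-2}/\alpha\le M^{-1}$.
\end{proof}

\section{Isotropic random walks}\label{sec_iso}
This section shows that Theorem \ref{thm_main} fails without the adaptive covariance. Let $x$ be standard normal in $\rset^d$, let $J=\infty$, and let
\begin{equation}\label{example}
y=f(x)=\tfrac16\big(1+\sin z+\cos(Lz)\big),\qquad z=v\cdot x,\quad|v|=1,\quad L=d^2 .
\end{equation}
Here $m=1$ and $C_{p_*}=1/4$. For constant $b$, the odd part of $u\mapsto\E[(h-b)e^{-\ii uz}]$ has modulus $\frac16e^{-(1+\sigma^2)/2}\sinh\sigma\ge\sigma/17$ at $u=\sigma\le1$. So Assumptions \ref{model} and \ref{leap} hold with $\ell=1$ and $A=17$. For large $d$ we may take $M=R=\alpha^{-1}=d^2$. Theorem \ref{thm_main} then gives $\|f-\beta^N\|^2\le d^{-2}$ with probability at least $1-d^{-2}$, for $K$ and $N$ polynomial in $d$.

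\begin{theorem}[Exponential work for isotropic increments]\label{thm_iso}
Consider \eqref{example} with $d$ sufficiently large. Run Algorithm \ref{alg} with any $K$, $N$, $R\le\infty$ and $e^{-d}\le\alpha\le1$, but with increments whose distribution, given the past and the resampled index, is rotation invariant. Let $\tau$ be the first iteration with $Z_n<e^{-d}$. Then, with probability at least $1-3KNe^{-4d/9}$,
\[
\|f-\beta^n\|\ge1/13\qquad\text{for all }n\le\min(N,\tau).
\]
If Assumption \ref{par} holds and the only change in Algorithm \ref{alg} is that $\Sigma_n=\kappa\,{\rm I}$ with $0<\kappa\le1$, then also $\tau>N$ with probability at least $1-M^{-14}$.
\end{theorem}

The first statement includes the normal random walk of \cite{Aku2} and \cite[Algorithm 1]{HKP}, with any step size, up to the time when all amplitudes become exponentially small. The second excludes such a collapse for the parameters of Theorem \ref{thm_main}.

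\begin{proof}
Let $\mathcal B$ be the union of the two balls of radius $L/4$ about $\pm Lv$, and write $u_k:=v\cdot\omega_k$. Step 1 shows that the amplitudes decay exponentially in $|u_k|$ as long as $\mathcal B$ contains no node. Step 2 shows that $\mathcal B$ is then hard to reach, and Step 3 bounds the error and $\tau$.

{\it Step 1.} Suppose no node lies in $\mathcal B$. The normal equations are $(\lambda+\Gamma)\hat\beta=s^0+s^1$, where
\[
\Gamma_{kl}=e^{-|\omega_k-\omega_l|^2/2},\qquad s^0_k=\tfrac16\langle1+\sin z,\varphi_{\omega_k}\rangle,\qquad s^1_k=\tfrac16\langle\cos(Lz),\varphi_{\omega_k}\rangle .
\]
Split $\hat\beta=\hat\beta^{(0)}+\hat\beta^{(1)}$ accordingly. We have $|s^1_k|\le e^{-L^2/32}$, and $\Gamma$ is positive semidefinite. Hence $\sum_k|\hat\beta^{(1)}_k|\le e^{-L^2/32}/\alpha$.

For $\hat\beta^{(0)}$ we use an exponential weight, following Combes and Thomas \cite{CT}. Let $t=\pm d^{-1/2}$ and $b_k:=e^{tu_k}\hat\beta^{(0)}_k$. A Gaussian integral gives $e^{tu_k}|s^0_k|\le\frac13e^{|t|+t^2/2}\le1$. Multiply equation $k$ by $e^{tu_k}\bar b_k$, sum over $k$ and take real parts, to obtain
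\[
\lambda|b|^2+\sum_{k,l}\bar b_kb_l\cosh\big(t(u_k-u_l)\big)\Gamma_{kl}\le\sum_k|b_k| .
\]
The double sum equals
\[
e^{t^2/2}\,\E\Big[\cos(tz)\big|\sum_kb_k\varphi_{\omega_k}\big|^2\Big]\ge-2\,\PP\big(|z|>\tfrac\pi2d^{1/2}\big)K|b|^2\ge-4e^{-\pi^2d/8}K|b|^2\ge-\frac\lambda2|b|^2,
\]
where we used $\pi^2/8>1$ and $\alpha\ge e^{-d}$. By Cauchy's inequality, $\sum_k|b_k|\le2/\alpha$. Using both signs of $t$, we find for large $d$
\[
\sum_{|u_k|>L/4}|\hat\beta_k|\le\alpha^{-1}\big(4e^{-d^{3/2}/4}+e^{-L^2/32}\big)\le e^{-2d}.
\]

{\it Step 2.} Suppose also that $n<\tau$. Then a node with $|u_k|>L/4$ is resampled with probability at most $e^{-d}$. Any other node has distance at least $3L/4$ to $\pm Lv$. To reach $\mathcal B$ from such a node, the direction of the increment must lie in one of two caps $\{e:e\cdot e_0\ge\sqrt8/3\}$ of the unit sphere.

For $0\le\eta<1$, the cap $\{e\cdot e_0\ge\eta\}$ has normalized measure at most $e^{-d\eta^2/2}$, see \cite[Lemma 2.2]{ball}. So each new node lies in $\mathcal B$ with probability at most $3e^{-4d/9}$. The initial nodes are zero. By a union bound, with the stated probability no node lies in $\mathcal B$ at any $n\le\min(N,\tau)$.

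{\it Step 3.} On this event, as $Z_n\le e^{d/2}$,
\[
\|f-\beta^n\|\ge|\langle f-\beta^n,\varphi_{Lv}\rangle|\ge\tfrac1{12}-(1+Z_n)e^{-L^2/32}\ge\tfrac1{13}.
\]
For the last statement, note that $\|f\|^2-F_1=(\E f)^2/(1+\alpha)\ge1/72$. Lemma \ref{descent} applies, and \eqref{mono} with \eqref{ZF} gives $Z_n\ge1/100$ for all $n\le N$.
\end{proof}

\section{Functions with finite leap}\label{sec_leap}
This section verifies Assumption \ref{leap}. We say that $h$ has {\it leap at most} $\ell$ if, for every subspace $V\subsetneq\rset^m$, there is a polynomial $\pi$ of degree at most $\ell$ such that
\begin{equation}\label{usual}
{\rm Cov}\big(h(z),\pi(z)\,\big|\,P_Vz\big)\ \text{ is not almost surely zero.}
\end{equation}
For normal $z$ this is the information leap of \cite{ABM,BBP}, see also \cite{DLB}. For $m=1$, every nonconstant monotone $h$ has leap one.

\begin{theorem}\label{thm_leap}
Suppose $z$ has a density that is continuous and positive on an open convex set of full probability, and $\E[e^{c|z|}]<\infty$ for some $c>0$. Suppose $h\in L^2$ is not a function of $P_Vz$ for any $V\subsetneq\rset^m$. Then $h$ has finite leap. If the leap is at most $\ell$, then Assumption \ref{leap} holds with a constant $A$ that depends only on $h$, $\ell$ and the distribution of $z$.
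\end{theorem}
\begin{proof}
{\it Step 1.} Let $V_j$ be proper subspaces and let $b_j$ be functions of $P_{V_j}z$ that are bounded in $L^2$. Along a subsequence $V_j$ converges to a proper subspace $V$, and $b_j$ converges weakly to some $b$. We claim that $b$ is a function of $P_Vz$.

For $e\perp V$ choose $e_j\perp V_j$ with $e_j\to e$. Every smooth test function $\phi$ with compact support in the convex set satisfies $\int b_j\,\partial_{e_j}\phi\,{\rm d}z=0$. The density is bounded below on the support of $\phi$, so we may pass to the limit. Hence $\partial_eb=0$ as a distribution, and convexity of the set proves the claim.

{\it Step 2.} Suppose the leap is infinite. For each $j$ there is then a proper subspace $V_j$ such that $h-\E[h|P_{V_j}z]$ is orthogonal to all polynomials of degree at most $j$. By Step 1 there are a proper subspace $V$ and a function $b$ of $P_Vz$ such that $h-b$ is orthogonal to all polynomials. The exponential moment makes the polynomials dense in $L^2$. So $h=b$, which is a contradiction.

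{\it Step 3.} Let the leap be at most $\ell$, and put $\Phi_b(u):=\E[(h-b)e^{-\ii u\cdot z}]$. We claim that
\begin{equation}\label{unif}
\inf_{V,b}\ \max_{\nu\in V,\ |\nu|\le1}\ \max_{|\iota|\le\ell}|\partial^\iota\Phi_b(\nu)|>0,
\end{equation}
where $V$ and $b$ range as in Assumption \ref{leap} and $\iota$ is a multi-index. Otherwise Step 1 gives a pair $V,b$ for which all these derivatives vanish on the unit ball of $V$. They are real analytic, by the exponential moment, and so they vanish on $V$. Uniqueness of the Fourier transform gives $\E[(h-b)z^\iota|P_Vz]=0$ for $|\iota|\le\ell$. The case $\iota=0$ shows that $b=\E[h|P_Vz]$, and the other cases contradict \eqref{usual}.

By \eqref{unif} and equivalence of norms on polynomials, there is a point $\nu$ in the unit ball of $V$ at which the Taylor polynomial of $\Phi_b$ of degree $\ell$ has supremum at least $c_1\sigma^\ell$ on the ball of radius $\sigma\le1$. The remainder is at most $c_2\sigma^{\ell+1}$. The positive constants $c_1$ and $c_2$ do not depend on $V$ or $b$. This proves the required bound for $\sigma\le c_1/(2c_2)$. It extends to all $\sigma\le1$ after $A$ is increased, since the set of admissible $u$ grows with $\sigma$.
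\end{proof}

\begin{thebibliography}{99}
\bibitem{APS} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{ABM} E. Abbe, E. Boix-Adser\`a and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. J. Mach. Learn. Res. 18, 2017.
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In Flavors of Geometry, Cambridge University Press, 1997.
\bibitem{barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory 39, 1993.
\bibitem{BBP} A. Bietti, J. Bruna and L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. Preprint, 2023.
\bibitem{chizat} L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. Math. Program. 194, 2022.
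\bibitem{CB} L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
\bibitem{CT} J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. Comm. Math. Phys. 34, 1973.
\bibitem{DLB} A. Damian, J. D. Lee and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\bibitem{DGM} Y. De Castro, S. Gadat and C. Marteau. Fast Spawn\&Prune (FS\&P): global convergence of stochastic conic particle gradient descent via birth/death process. arXiv:2605.19784.
\bibitem{DIKZ} I. Diakonikolas, G. Iakovidis, D. M. Kane and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. Preprint, 2025.
\bibitem{DKM} I. Diakonikolas, D. M. Kane and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
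\bibitem{GR} I. F. Gorodnitsky and B. D. Rao. Sparse signal reconstruction from limited data using FOCUSS: a re-weighted minimum norm algorithm. IEEE Trans. Signal Process. 45, 1997.
\bibitem{HO} N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. Evol. Comput. 9, 2001.
\bibitem{HKP} X. Huang, A. Kammonen, A. Pandey, M. Sandberg, E. von Schwerin, A. Szepessy and R. Tempone. Convergence for adaptive resampling of random Fourier features. arXiv:2509.03151.
\bibitem{ajpma} A. Kammonen, J. Kiessling, P. Plech\'a\v c, M. Sandberg and A. Szepessy. Adaptive random Fourier features with Metropolis sampling. Found. Data Sci. 2, 2020.
\bibitem{Aku2} A. Kammonen, A. Pandey, E. von Schwerin and R. Tempone. Adaptive random Fourier features training stabilized by resampling with applications in image regression. arXiv:2410.06399.
\bibitem{khatri} C. G. Khatri. On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. Ann. Math. Statist. 38, 1967.
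\bibitem{LM} H. Latourelle-Vigeant and T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
\bibitem{LT} M. Ledoux and M. Talagrand. Probability in Banach Spaces. Springer, 1991.
\bibitem{LR} Y. Li and F. Ruan. Gradient flow in the kernel learning problem. arXiv:2506.08550.
\bibitem{MPG} A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas and M. A. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. ICLR, 2023.
\bibitem{MWE} A. Mousavi-Hosseini, D. Wu and M. A. Erdogdu. Learning multi-index models with neural networks via mean-field Langevin dynamics. ICLR, 2025.
\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
\bibitem{sidak} Z. \v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. J. Amer. Statist. Assoc. 62, 1967.
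\bibitem{welper} G. Welper. Barron approximation and locally optimal weight densities for shallow neural networks. arXiv:2611.19798.
\bibitem{YLL} X. Yao, Y. Liu and G. Lin. Evolutionary programming made faster. IEEE Trans. Evol. Comput. 3, 1999.
\bibitem{YS} G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.
\bibitem{ZDDF} L. Zhu, D. Davis, D. Drusvyatskiy and M. Fazel. Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082.
\end{thebibliography}
\end{document}
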